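# Common Randomness Generation from Finite Compound Sources with Late State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe a finite compound source, and one sends a rate-limited message to the other in order to generate common randomness (CR). The CR capacity has a single-letter formula if the sender never learns the source state, and another if it knows the state in advance. We ask what happens if it learns the state just after sending. We determine this capacity when the receiver observes a function of the sender's source and, up to an explicit rate, when the states refer to independent components of that source. In the second case it can differ from both known capacities by arbitrarily large factors. In general, no algorithm computes it from the source and the rate, even for eleven states, if the finite alphabets may be arbitrarily large. The capacity is also uncomputable if the sender receives a one-bit reply in place of the state. This holds for thirteen-state sources in which the receiver observes a function of the sender's source, although for these sources the capacities with no reply and with the full late state are both single-letter.

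## I. Introduction

Common randomness (CR) generation turns correlated observations, with the help of limited communication, into a random variable known to separate terminals [1]. Such a variable is a resource for identification codes, for coding against jammers and for key agreement.

Ahlswede and Csiszár [1] found a single-letter formula for the CR capacity of a finite two-component source with one-way communication. Ezzine, Wiese, Deppe and Boche [2] let the receiver's component depend on an unknown state from a finite set. They proved single-letter lower and upper bounds, and noted that the upper bound is attained if the sender knows the state. Their lower bound is the capacity if the sender never learns it, since the matching converse follows from the formula for several receivers [1, Thm. 4.2] (see also [3, Sec. I]).

The sender, however, makes two decisions: what to send, and which function of its observation to keep as CR. The two bounds of [2] correspond to making both decisions without the state, or both with it. We study the case in which the state arrives between them. This happens when the receiver acknowledges the message, since a few pilot symbols let it identify the state and report it. It is also the problem of a base station that broadcasts once and wants separate CR with each user.

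We know of no earlier work on this model. Pairwise keys with a central terminal appear without a rate limit in [4], and one key for all receivers is studied with rate limits in [3]. In Heegard–Berger coding [5], each receiver has a prescribed reconstruction task. Here any function of the source will do, somewhat as in pliable index coding [6].

Our main contribution is to show that the capacity with late state information is uncomputable, although it lies between the two single-letter bounds. A one-bit reply likewise makes the capacity uncomputable. We also solve two special cases.

Undecidability is known for network coding [7] and for a threshold question in index coding [8], where approximation is left open. Our source of hardness is the subgroup tests of [9], [10]. These were used in [11] to show that quantum capacity is uncomputable, by differentiating entropies of random subsets of bits and extracting a matching with a fourth-order estimate. Section VI and the appendix take the same route for classical entropies, and we claim no novelty for that method. We convert entropy bounds into decoding demands in the spirit of [12], [13]. The new step, in Sections III–V, forces terminals that may agree on anything to decode prescribed functions.

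*Outline:* Section II gives the model and the results. Section III prepares the reductions, and Sections IV and V prove the two theorems. Section VI proves the underlying undecidability lemma. Section VII treats the special cases, and Section VIII concludes. A rigidity lemma is proved in the appendix.

*Notation:* Logarithms have base 2, $h_2$ is the binary entropy function, $d_H$ is Hamming distance, and $[n]=\{1,\dots,n\}$. Bit strings are added over $\mathbb F_2$, and $|T|$ is the length of a string $T$. If $D$ is a function of $Z$, then $D^n$ is the letterwise image of $Z^n$. Markov chains are written $U-X-Y$.

## II. System Model, Definitions and Main Results

### A. System Model

A compound source is a finite family $\{P_{XY_s}\}_{s\in\mathcal S}$ of distributions on finite alphabets with a common $X$-marginal. In state $s$, it emits $n$ i.i.d. copies of $(X,Y_s)$. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y_s^n$.

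**Definition 1.** A protocol of rate $R>0$ begins with a message $M=f(X^n)$ from $A$ to $B$. The function $f$ takes at most $2^{nR}$ values and does not depend on $s$. The protocol ends in one of two ways.

1. *Late state information.* Both terminals are told $s$. They output $K_s=\Phi_s(X^n)$ and $L_s=\Psi_s(Y_s^n,M)$.
2. *A $q$-ary reply.* Neither is told $s$. Terminal $B$ returns $G_s=g(Y_s^n,M)\in[q]$. The outputs are $K_s=\Phi(X^n,G_s)$ and $L_s=\Psi(Y_s^n,M)$.

### B. Achievable Rate and Capacity

**Definition 2.** A rate $H$ is achievable if there is a constant $c$ such that, for all $\alpha,\delta>0$ and all large $n$, some protocol with an output alphabet of size at most $2^{cn}$ satisfies
$$\mathbb P[K_s\ne L_s]\le\alpha,\qquad H(K_s)>n(H-\delta)\qquad\text{for all }s\in\mathcal S .$$
The largest achievable rates in the two models are $C_{\rm late}(R)$ and $C_q(R)$.

The bounds of [2] are
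$$C_{\rm low}(R)=\max\{I(U;X):\ I(U;X)-\min_s I(U;Y_s)\le R\},\tag{1}$$
$$C_{\rm up}(R)=\min_s\ \max\{I(U;X):\ I(U;X)-I(U;Y_s)\le R\},\tag{2}$$
where $U-X-Y_s$. The model of [2] is the case $q=1$, so $C_1=C_{\rm low}$. Late information can be ignored, and for each fixed $s$ a late protocol is an ordinary protocol for $P_{XY_s}$. Hence
$$C_{\rm low}(R)\le C_{\rm late}(R)\le C_{\rm up}(R).$$

### C. Main Results

An algorithm *separates* two sets of inputs if it always halts, accepts the first set and rejects the second. In both theorems the input is a source together with a positive integer $R$, and the alphabet sizes are unrestricted.

**Theorem 1.** *Consider sources with 11 states in which $X$ is uniform and every $P_{Y_s|X}(y|x)$ is $0$ or $1/2$. No algorithm separates the inputs with $C_{\rm late}(R)=C_{\rm up}(R)$ from those with $C_{\rm late}(R)\le C_{\rm up}(R)-1$. No algorithm approximates $C_{\rm late}(R)$ within $1/3$.*

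**Theorem 2.** *Fix $q\ge2$. Both conclusions of Theorem 1 hold for $C_q(R)$, for sources with $q+11$ states in which $X$ is uniform and every $Y_s$ is a function of $X$.*

Thus neither capacity has a general formula that can be evaluated to a prescribed accuracy. In two special cases, $C_{\rm late}$ does have one.

**Proposition 1.** *If every $Y_s$ is a function of $X$, then*
$$C_{\rm late}(R)=C_{\rm up}(R)=\min\{H(X),\ R+\min_sH(Y_s)\}.$$

**Proposition 2.** *Let $X=(X_s)_{s\in\mathcal S}$ have independent components, with $X-X_s-Y_s$. Put*
$$\gamma_s(\rho)=\max\{I(U;Y_s):\ U-X_s-Y_s,\ I(U;X_s|Y_s)\le\rho\}.$$
*For $R\le\sum_sH(X_s|Y_s)$,*
$$C_{\rm late}(R)=R+\max_{\rho_s\ge0,\ \sum_s\rho_s=R}\ \min_s\gamma_s(\rho_s).$$

**Remark 1.** Take $m\ge2$ independent fair bits $X_s$, and let $Y_s$ be $X_s$ erased with probability $\epsilon$. Then $I(U;Y_s)=(1-\epsilon)I(U;X_s)$ and $\sum_sI(U;X_s)\le I(U;X)$. Erased versions of $X$ and of $X_s$ are therefore optimal in (1) and (2). For $R\le\epsilon$,
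$$C_{\rm low}=\frac{R}{1-(1-\epsilon)/m},\qquad C_{\rm late}=R+\frac{(1-\epsilon)R}{m\epsilon},\qquad C_{\rm up}=\frac R\epsilon .$$
For $m=2$ and $\epsilon=1/2$, these are $4R/3<3R/2<2R$. For $\epsilon=m^{-2}$ and large $m$, they are about $R$, $mR$ and $m^2R$.

## III. Entropy Systems and Decoding Demands

We first record two facts. If either capacity exceeds $H$, then Fano's inequality gives a protocol with
$$H(K_s|M,Y_s^n)\le n,\qquad I(K_s;M,Y_s^n)\ge nH\qquad\text{for all }s.\tag{3}$$

Next, suppose that $U$ is a function of $X$ with $X-U-Y_s$ and $H(U|Y_s)\le R$. Then the inner maximum in (2) equals
$$\min\{H(X),\ R+I(X;Y_s)\}.\tag{4}$$
This is clearly an upper bound. It is attained by appending to $U$ a version of $X$ with a suitable erasure probability.

**Definition 3.** An *entropy system* consists of a uniform $Z\in\mathbb F_2^d$, functions $D_1,\dots,D_9$ of $Z$, and integers $r,b_1,\dots,b_9$. We require $0\le b_j\le r\le d$, and $b_j\le H(D_j)$ for $j\ge7$.

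It is *feasible* if, for some $k$, a linear function $U$ of $Z^k$ satisfies $H(Z^k|U)=kr$ and
$$H(D_j^k|U)<kb_j\quad(j\le6),\qquad H(D_j^k|U)>kb_j\quad(j\ge7).$$

It is *$\Delta$-infeasible* if there is no $n$ and no discrete random variable $U$ with
$$H(D_j^n|U)\le n(b_j+\Delta)\quad(j\le6),\qquad H(D_j^n|U)\ge n(b_j-\Delta)\quad(j\ge7).\tag{5}$$

**Lemma 1.** *No algorithm separates the feasible entropy systems from the 12-infeasible ones.*

The proof is in Section VI.

Given an entropy system, add independent uniform bit strings $T_0,\dots,T_9$, called *keys*, with the lengths in the table below. Put
$$W=(Z,T_0,\dots,T_9),\qquad w=|W|,\qquad R=w-r\ge d .$$
*Demand $j$* is to recover $W_j^n$ from a message and the side information $S_j^n$.

| $j$ | length of $T_j$ | $S_j$ | $W_j$ | $r_j$ |
|---|---|---|---|---|
| $0$ | $r$ | $T_0$ | $W$ | $r$ |
| $1,\dots,6$ | $b_j$ | $T_j$ | $D_j$ | $b_j$ |
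| $7,8,9$ | $r-b_j$ | $(D_j,T_j)$ | $W$ | $r$ |

Demand $0'$ is a second copy of demand $0$, with the same key. There are thus eleven demands. Each $W_j$ can be encoded injectively by $w$ bits.

**Lemma 2.** *If the system is feasible, there are messages $M=f(W^n)$, uniform on $\mathbb F_2^{nR}$, that meet every demand with vanishing error probability and satisfy $H(S_j^n|M)\ge nr_j-o(n)$.*

*Proof.* Apply the given linear function to each full $k$-block of $Z^n$, and take $d-r$ coordinates of each leftover letter. This gives a linear function $U$ of rank $n(d-r)$, which we regard as a uniform string of that length. We choose functions $F_j$ of $Z^n$ with $n|T_j|$ bits.

Let $F_0$ be a linear complement of $U$. For $j\ge7$, feasibility shows that $H(Z^n|U,D_j^n)/n$ tends to a limit below $r-b_j$. So we can choose $F_j$ such that $(U,D_j^n,F_j)$ determines $Z^n$ with vanishing error.

For $1\le j\le6$, append to $D_j^n$ as many $k$-blocks of $Z^n$ as possible while keeping its entropy given $U$ below $nb_j-n^{2/3}$. Since $b_j\le r$, the resulting variable has conditional entropy $nb_j-o(n)$. The blocks are independent. By Chebyshev's inequality, the variable therefore has a description $F_j$ of $nb_j$ bits that determines it, given $U$, with vanishing error. In particular, $H(F_j|U)\ge nb_j-o(n)$.

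Set
$$M=(U,\ F_0+T_0^n,\ \dots,\ F_9+T_9^n).$$
This is a uniform string of $nR$ bits. Together with $Z^n$ it determines $W^n$, so all demands are met. For $1\le j\le6$ we have $H(T_j^n|M)=H(F_j|U)$. For the other $j$, Fano's inequality gives $H(S_j^n|M)\ge H(W^n|M)-o(n)=nr-o(n)$. ∎

In our sources the receiver also sees a masked copy of $W_j$, and the message could depend on the masks. The two copies of demand $0$ prevent this, because each of them uses up the whole rate.

**Lemma 3.** *Let $H(M)\le nR$. Let each $O_j$ be a random variable independent of $W^n$, with $O_0$ and $O_{0'}$ conditionally independent given $W^n$. Put $\epsilon_j=H(W_j^n|M,S_j^n,O_j)/n$. Then $U=M$ satisfies the $j$th inequality of (5) with $\Delta=\epsilon_j+\epsilon_0+\epsilon_{0'}$.*

*Proof.* Since $H(W^n|S_0^n,O_0)=nR$, we have $I(M;W^n|S_0^n,O_0)=n(R-\epsilon_0)$. Hence $H(M|W^n,O_0)\le n\epsilon_0$, and likewise for $0'$. By conditional independence,
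$$I(M;O_0|W^n)\le I(M;O_0|W^n,O_{0'})\le n\epsilon_{0'} .$$
Thus $H(M|W^n)\le n(\epsilon_0+\epsilon_{0'})$. Moreover,
$$I(W_j^n;O_j|M,S_j^n)\le I(W^n,M;O_j)\le H(M|W^n).$$
It follows that $H(W_j^n|M,S_j^n)\le n\Delta$. For $1\le j\le6$, this gives $H(D_j^n|M)\le n(b_j+\Delta)$. For $j\ge7$, it gives
$$nr\le H(W^n|M)\le H(D_j^n|M)+n(r-b_j)+n\Delta .\qquad∎$$

## IV. Proof of Theorem 1

The states are the eleven demands. Let the *masks* $V_j$ be independent uniform strings of $v_j=w+r-r_j\ge w$ bits, and put $X=(W,(V_j)_j)$. Let the $\Theta_j$ be fair bits, independent of each other and of $X$. Define
$$Y_j=(S_j,\Theta_j,\tilde V_j),\qquad \tilde V_j=\begin{cases}V_j,&j\in\{7,8,9\},\\ V_j+\Theta_jW_j,&\text{otherwise,}\end{cases}$$
where $W_j$ is padded with zeros. Terminal $A$ does not know $\Theta_j$. To use all of $\tilde V_j$ as CR in the second case, Terminal $B$ will have to decode $W_j$.

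*The upper bound.* For $j\notin\{7,8,9\}$, take $U=(S_j,W_j,V_j)$, for which $H(U|Y_j)=H(W_j|S_j)\le R$. For the other $j$, take $U=(S_j,V_j)$. So (4) applies in every state. We have $H(X)\ge2w$ and
$$I(X;Y_j)=H(S_j)+v_j\ge w+r,$$
with equality for $j=0$. Hence $C_{\rm up}(R)=2w$.

*Feasible systems.* Send the message of Lemma 2, and put $K_j=(M,S_j^n,V_j^n)$. Terminal $B$ recovers $W_j^n$ and then $V_j^n$. Since $H(K_j)\ge n(R+r_j+v_j)-o(n)$, we get $C_{\rm late}(R)=2w$.

*Infeasible systems.* Suppose that $C_{\rm late}(R)>2w-1$, and take a protocol satisfying (3) with $H=2w-1$. As $\Theta_j^n$ is independent of $K_j$,
$$I(K_j;Y_j^n)\le H(S_j^n)+nv_j-H(\tilde V_j^n|K_j,\Theta_j^n).$$
Also,
$$I(K_j;M|Y_j^n)\le H(M|S_j^n)\le nR+H(S_j^n|M)-H(S_j^n).$$
Add these inequalities and use $R+v_j=2w-r_j$. This gives
$$H(\tilde V_j^n|K_j,\Theta_j^n)+nr_j-H(S_j^n|M)\le n.\tag{6}$$

For $j\ge7$, (6) gives $H(S_j^n|M)\ge n(r-1)$, and therefore $H(D_j^n|M)\ge n(b_j-1)$.

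In the other states, $S_j$ has $r_j$ bits, so the first term of (6) is at most $n$. This term is unchanged if every bit of $\Theta_j^n$ is complemented, because $\Theta_j^n$ is uniform and independent of $X^n$. The two versions of $\tilde V_j^n$ sum to $W_j^n$. Hence $H(W_j^n|K_j)\le2n$, and (3) gives $H(W_j^n|M,Y_j^n)\le3n$. Lemma 3, with $O_j=(\Theta_j^n,\tilde V_j^n)$, now gives $H(D_j^n|M)\le n(b_j+9)$ for $1\le j\le6$.

So the system is not 12-infeasible. In other words, 12-infeasible systems have $C_{\rm late}(R)\le2w-1$. The source, $R$ and $w$ are computable from the system, so both claims follow from Lemma 1. ∎

## V. Proof of Theorem 2

Let $V_1,\dots,V_q$ be independent uniform masks of $v=q^2(R+3)w$ bits, and put $X=(W,V_1,\dots,V_q)$. The observation of Terminal $B$ contains the name of the state and the following function of $X$:

- in the state $\ast\ell$, for $\ell\in[q]$, the mask $V_\ell$;
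- in the state $j\in\{0,\dots,9\}$, the pair $(S_j,V_1+W_j)$;
- in the state $0'$, the pair $(S_0,V_2+W)$.

Each state uses exactly one mask. By (4), $C_{\rm up}(R)=R+v$. Fano's inequality in the state $\ast1$ gives $C_q(R)\le R+v$.

*Feasible systems.* Send the message of Lemma 2. Terminal $B$ recovers the mask $V_\ell^n$ used in its state and replies with $\ell$. Both terminals output $(M,V_\ell^n)$. Thus $C_q(R)=R+v$.

*Infeasible systems.* Suppose that $C_q(R)>R+v-1$, and take a protocol satisfying (3) with $H=R+v-1$. Since $H(M,V_\ell^n)\le n(R+v)$, we have $H(V_\ell^n|K_{\ast\ell})\le n$.

All replies are functions of $X^n$, so we can compare them across states. On the event $\mathcal E=\{G_s=G_{\ast\ell}\}$ we have $K_s=K_{\ast\ell}$. Therefore
$$\mathbb P[\mathcal E]\,H(V_\ell^n|M,Y_s^n,\mathcal E)\le H(K_s|M,Y_s^n)+H(V_\ell^n|K_{\ast\ell})\le2n .$$
Revealing whether $\mathcal E$ occurs costs at most one bit, so
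$$H(V_\ell^n|M,Y_s^n)\le3n+nu\,\mathbb P[G_s\ne G_{\ast\ell}].\tag{7}$$
Here we may always take $u=v$. If $s$ uses $V_\ell$, we may take $u=w$, because $Y_s$ then leaves at most $2^w$ possibilities for $V_\ell$.

If $s$ does not use $V_\ell$, the left side of (7) is at least $n(v-R)$. Hence
$$\mathbb P[G_s=G_{\ast\ell}]\le(R+3)/v .$$

Now let $s$ be a demand state that uses $V_\ell$. Outside an event of probability at most $q^2(R+3)/v=1/w$, the replies $G_{\ast1},\dots,G_{\ast q}$ are distinct and $G_s\ne G_{\ast\ell'}$ for all $\ell'\ne\ell$. There are only $q$ replies, so this forces $G_s=G_{\ast\ell}$. By (7) with $u=w$,
$$H(W_s^n|M,Y_s^n)\le H(V_\ell^n|M,Y_s^n)\le4n .$$
Lemma 3, with $O_s=(V_\ell+W_s)^n$, shows that $U=M$ satisfies (5) with $\Delta=12$.

Thus 12-infeasible systems have $C_q(R)\le R+v-1$, and Lemma 1 completes the proof. ∎

## VI. Proof of Lemma 1

### A. Subgroup Tests

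A subgroup test consists of a finite set $\Gamma$, a finite set $\Omega$ of words in the free group on $\Gamma$, and a function $p$ from subsets of $\Omega$ to $[0,1]\cap\mathbb Q$. Permutations $\pi=(\pi_g)_{g\in\Gamma}$ of $[n]$ define a permutation $\pi_x$ for each word $x$. Put
$$\operatorname{val}(\pi)=\frac1n\sum_{i=1}^np\big(\{x\in\Omega:\pi_x(i)=i\}\big),\qquad \operatorname{val}=\sup_{n,\pi}\operatorname{val}(\pi).$$
We use the following result of Bowen, Chapman, Lubotzky and Vidick [9] and Bowen, Chapman and Vidick [10]: *no algorithm, given a test and a rational $\epsilon>0$, computes $\operatorname{val}$ within $\epsilon$.*

For $\Lambda\subseteq\Omega$, let $d_\Lambda(i)=|\{i\}\cup\{\pi_x(i):x\in\Lambda\}|$, and put
$$\varphi_{\Lambda,t}(\pi)=\frac1n\sum_i\big(1-(1-t)^{d_\Lambda(i)}\big).$$
By Vandermonde inversion, the values at $t=2^{-1},\dots,2^{-|\Omega|-1}$ determine the fraction of points with $d_\Lambda(i)=1$. These are the points fixed by all words in $\Lambda$. Inclusion–exclusion then gives
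$$\operatorname{val}(\pi)=\text{const}+\frac1{c_1}\Big(\sum_{(\Lambda,t)\in\mathcal L_+}\varphi_{\Lambda,t}(\pi)-\sum_{(\Lambda,t)\in\mathcal L_-}\varphi_{\Lambda,t}(\pi)\Big).\tag{8}$$
The rational constant, the positive integer $c_1$ and the finite lists $\mathcal L_\pm$, which may contain repetitions, are computable from the test.

### B. The Nine Functions

Let $\mathcal A=\Gamma\times[m]$, with $m$ large enough for the construction below. We call its elements *rows*. Let $Z=(\xi,\xi',N)$, where $\xi,\xi'\in\mathbb F_2^{\mathcal A}$ and $N$ is a string of fair bits. Put $r=|\mathcal A|+|N|$.

All coins below are independent, have dyadic biases, and are read from $N$. Each flip in $D_2$ uses two bits of $N$. All other coins use the remaining part $N^\circ$.

Set $D_1=(\xi,\xi')$, $D_7=(\xi,N)$ and $D_8=\xi'$. The other six functions output $N^\circ$ and the following.

- $D_2$ flips each bit of $(\xi,\xi')$ with probability $1/4$, and shows the result with probability $1/2$.
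- $D_3$ shows each of $\xi_a$ and $\xi'_a$ with probability $t_a$. The numbers $t_a$, $a\in\mathcal A$, are distinct.
- $D_4$ shows $\xi_{g,c}+\xi_{g,c+1}$ and $\xi'_{g,c}+\xi'_{g,c+1}$ for all $g$ and all odd $c<m$. The function $D_5$ does the same for even $c<m$.
- $D_6$ contains one *gadget* for each entry of $\mathcal L_-$, on disjoint sets of rows. The function $D_9$ does the same for $\mathcal L_+$.

The gadget for $(\Lambda,t)$ takes an unused row $a$ and sets $\mathrm{out}_0=\xi_a$. For each word $x=x_k\cdots x_1$ in $\Lambda$ and each letter $x_l=g^{\pm1}$, it takes an unused row $(g,c)$. It sets $(\mathrm{in}_l,\mathrm{out}_l)=(\xi_{g,c},\xi'_{g,c})$ if $x_l=g$, and reverses this pair if $x_l=g^{-1}$. The gadget always shows the sums $\mathrm{out}_{l-1}+\mathrm{in}_l$. With probability $t$, using a single coin, it also shows $\mathrm{out}_0$ and the last bit $\mathrm{out}_k$ of every word.

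### C. Entropies under a Permutation

From now on, $\xi$ and $\xi'$ denote arrays indexed by $\mathcal A\times[n]$. A permutation $\sigma$ of this set acts by $(\sigma\xi)_{\sigma(i)}=\xi_i$.

Let $e_j(\sigma)$ be the value of $H(D_j^n)/n$ when $\xi$ and $N^n$ are independent and uniform and $\xi'=\sigma\xi+z$. It does not depend on the fixed array $z$. Changing $\sigma$ at $k$ points changes $e_j(\sigma)$ by $O(k/n)$. All constants in this section are computable from the test.

Let $\sigma^\pi$ act as $\pi_g$ within every row $(g,c)$. For $j\notin\{6,9\}$, the number $\bar e_j=e_j(\sigma^\pi)$ is computable and does not depend on $n$ or $\pi$. In particular, with $\kappa=1-h_2(3/8)$,
$$\bar e_1=\bar e_8=|\mathcal A|,\qquad \bar e_7=r,\qquad \bar e_2=|N^\circ|+|\mathcal A|(1-\kappa/4).$$

Under $\sigma^\pi$, the sums shown by a gadget are uniform and independent of each other and of $\mathrm{out}_0$. Given these sums, the last vector of the word $x$ equals $\pi_x\,\mathrm{out}_0$ plus a known vector. The $i$th bit of $\mathrm{out}_0$ is thus revealed with probability $1-(1-t)^{d_\Lambda(i)}$. So the gadget contributes a known integer plus $\varphi_{\Lambda,t}(\pi)$ per letter, and (8) becomes
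$$\operatorname{val}(\pi)=c_0+\big(e_9(\sigma^\pi)-e_6(\sigma^\pi)\big)/c_1\tag{9}$$
for a computable rational $c_0$.

We claim that every random permutation $\sigma$ with $\mathbb E\,e_j(\sigma)\le\bar e_j+\gamma$ for $j=3,4,5$ satisfies
$$c_0+\mathbb E\big[e_9(\sigma)-e_6(\sigma)\big]/c_1\le\operatorname{val}+O(\gamma).\tag{10}$$

Suppose that $\sigma$ moves the entry $(a,i)$ to row $a'$. Then $D_3$ reveals this bit with probability $t_a+t_{a'}-t_at_{a'}$. Since $\sigma$ is a bijection,
$$e_3(\sigma)-\bar e_3=\frac1{2n}\sum_{(a,i)}(t_a-t_{a'})^2 .$$
So we can make $\sigma$ preserve every row by changing $O(\gamma n)$ values in expectation.

Now let $\tau$ and $\tau'$ be its restrictions to two rows that are paired in $D_4$ or $D_5$. This pair contributes entropy $n+\operatorname{rank}_{\mathbb F_2}(\tau+\tau')$. The rank is $n$ minus the number of cycles of $\tau^{-1}\tau'$, which is at least half the number of points where $\tau$ and $\tau'$ differ. Hence another $O(\gamma n)$ changes in expectation turn $\sigma$ into some $\sigma^\pi$. Then (9) gives (10).

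### D. Arbitrary Conditioning

Fix a rational $\delta\in(0,1)$, and allow rational thresholds for the moment. Choose $b_j\in(\bar e_j,\bar e_j+\delta]$ for $j\le5$, and $b_j=\bar e_j-\delta$ for $j=7,8$. Leave $b_6$ and $b_9$ free.

Write $\omega$ for a quantity bounded in absolute value by $C\delta^c$, where $C,c>0$ are computable from the test. We show that
$$\text{if the system is not $\delta$-infeasible, then}\quad c_0+(b_9-b_6)/c_1\le\operatorname{val}+\omega.\tag{11}$$

We use two standard tools. The first is Marton's inequality [14]: a law $\mu$ on $n$-tuples can be coupled to a product law $P$ with $\mathbb E\,d_H\le\sqrt{nD(\mu\|P)}$. The second follows from Fano's inequality: if two sequences over a fixed alphabet have expected Hamming distance $n\omega$, then their entropies, conditioned on any common variable, differ by $n\omega$. We also use the following lemma, proved in the appendix.

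**Lemma 4.** *Let $\xi,\xi'\in\mathbb F_2^\nu$ and $U$ be jointly distributed. Let $y,y'$ arise from $\xi,\xi'$ by independent flips of probability $1/4$. Let $J,J'\subseteq[\nu]$ contain each index with probabilities $t,t'$, independently of everything else. Put*
$$h(t,t')=H(y_J,y'_{J'}|U,J,J')/\nu .$$
*Suppose that $H(\xi|U)$ and $H(\xi'|U)$ are at least $(1-\delta)\nu$, and that $h(\frac12,\frac12)\le1-\kappa/4+\delta$. Then there is a random variable $Q$, and there are a permutation $\sigma$ and a vector $z$ determined by $(U,Q)$, such that*
$$I(Q;\xi,\xi'|U)=O(\delta^{1/3}\nu),\qquad \mathbb E\,d_H(\xi',\sigma\xi+z)=O(\delta^{1/6}\nu).$$
*The constants are absolute.*

Let $U$ satisfy (5) with $\Delta=\delta$. The constraints on $D_7$ and $D_1$ give
$$H(N^n|\xi,\xi',U)\ge H(\xi,N^n|U)-H(\xi,\xi'|U)\ge n(|N|-4\delta).$$
Apply Marton's inequality conditionally on $(\xi,\xi',U)$. It lets us replace $N^n$ by a uniform string independent of these variables, changing each $H(D_j^n|U)$ by $n\omega$.

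The constraints on $D_7$, $D_8$ and $D_2$ now give the hypotheses of Lemma 4, with $\nu=|\mathcal A|n$ and tolerance $\omega$. Draw the resulting $Q$ independently of $N^n$. Conditioning on $Q$ changes each entropy by $n\omega$. In particular, $H(\xi|U,Q)\ge\nu-n\omega$.

A second use of Marton's inequality gives a uniform $\xi^*$, independent of $(U,Q,N^n)$, at expected distance $n\omega$ from $\xi$. Then $(\xi,\xi')$ is at expected distance $n\omega$ from $(\xi^*,\sigma\xi^*+z)$. Therefore
$$H(D_j^n|U)/n=\mathbb E\,e_j(\sigma)+\omega\qquad\text{for all }j.$$
The constraints on $D_3,D_4,D_5$ allow us to apply (10). Those on $D_6$ and $D_9$ then give (11).

### E. The Reduction

Suppose that an algorithm separates feasible from 12-infeasible systems. Replace $Z$ and $D_j$ by $Z^k$ and $D_j^k$, and multiply $r$ and all thresholds by $k$. Choose $k\ge12/\delta$ so that it clears the denominators. This preserves feasibility and turns $\delta$-infeasible systems into 12-infeasible ones. So the algorithm also separates feasible from $\delta$-infeasible systems with rational thresholds.

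Run it for all multiples $b_6,b_9$ of $\delta$ with $0\le b_6\le r$ and $0\le b_9\le\min\{r,H(D_9)\}$. The number $H(D_9)$ is a computable rational, since $D_9$ is linear given $N^\circ$. Output the largest value of $c_0+(b_9-b_6)/c_1$ among the accepted pairs. By (11), the output is at most $\operatorname{val}+\omega$.

Conversely, for any $\pi$, the linear function $U=\xi'+\sigma^\pi\xi$ has $H(Z^n|U)=nr$ and $H(D_j^n|U)=ne_j(\sigma^\pi)$. Here $e_9\ge1$. Also $e_j\le r-1$ for $j\le6$, because the bits of $N$ outside $N^\circ$ enter only through the flips. So the thresholds obey Definition 3, and some pair within $\delta$ of $(e_6(\sigma^\pi),e_9(\sigma^\pi))$ is feasible. By (9), the output is at least $\operatorname{val}-2\delta$.

Taking $\delta$ small computes $\operatorname{val}$ to any accuracy, which is impossible. ∎

## VII. Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

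The value of $C_{\rm up}$ follows from (4). Let $f$ be a uniformly random map into $\lfloor nR\rfloor$ bits. By Jensen's inequality and the law of large numbers,
$$\mathbb E_fH(M|Y_s^n)\ge-\mathbb E\log\big(P(X^n|Y_s^n)+2^{-\lfloor nR\rfloor}\big)\ge n\min\{R,H(X|Y_s)\}-o(n).$$
No $f$ exceeds $n\min\{R,H(X|Y_s)\}$. Summing the shortfalls over $s$ shows that one $f$ attains this value up to $o(n)$ in all states. Take $K_s=L_s=(M,Y_s^n)$. ∎

### B. Proof of Proposition 2

The functions $\gamma_s$ are nondecreasing and continuous. For the converse, put $\rho_s=I(M;X_s^n)/n$. Independence of the components gives $\sum_s\rho_s\le R$. By Fano's inequality, $H(K_s|M,Y_s^n)\le n\epsilon$ with $\epsilon$ arbitrarily small. Hence
$$I(K_s;X_s^n|Y_s^n)\le I(M;X_s^n|Y_s^n)+n\epsilon\le n(\rho_s+\epsilon).$$

Let $J$ be uniform on $[n]$ and put $U=(K_s,X_s^{J-1},J)$. Then $I(K_s;X_s^n)=nI(U;X_{s,J})$ and $I(K_s;Y_s^n)\le nI(U;Y_{s,J})$. Thus $I(U;X_{s,J}|Y_{s,J})\le\rho_s+\epsilon$, and
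$$H(K_s)\le H(M)+I(K_s;Y_s^n)+n\epsilon\le H(M)+n\gamma_s(\rho_s+\epsilon)+n\epsilon .\tag{12}$$
This proves the converse.

For achievability, take an optimal allocation with $\rho_s\le H(X_s|Y_s)$ for all $s$. One exists because $\gamma_s$ is constant beyond that point. By [1], the source $(X_s,Y_s)$ yields CR $\tilde K_s$ of rate $\rho_s+\gamma_s(\rho_s)$ with a message $M_s$ of rate $\rho_s$. For $\rho_s=0$, this is the Gács–Körner common part [15].

Applied to that protocol, (12) gives $H(M_s)\ge n\rho_s-o(n)$. Send all the $M_s$, and put $K_s=(\tilde K_s,(M_{s'})_{s'\ne s})$. Its parts are independent, so its rate is $R+\gamma_s(\rho_s)$. ∎

## VIII. Conclusion

We studied CR generation from finite compound sources when the sender learns the state after choosing its message. This is as good as advance knowledge if the receiver observes a function of the sender's source. For independent components, it can be far better than no knowledge and far worse than advance knowledge. With eleven states the capacity is uncomputable, and with thirteen states so is the capacity with a one-bit reply. Our constructions use unbounded alphabets. We do not know whether $C_{\rm late}$ is computable for fixed alphabets, or for two states.

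## Appendix: Proof of Lemma 4

We may assume that $\delta$ is small. The variable $Q$ will reveal a few random noisy bits, as in the pinning method of [16].

*Step 1: the shape of $h$.* Let $Q=(J,J',y_J,y'_{J'})$. Write $H_*$ and $I_*$ for entropy and mutual information given a value of $(U,Q)$. In all sums, $i,k\notin J$ and $j\notin J'$. Differentiating the polynomial $h$ gives
$$\begin{aligned}\nu(1-t)\,\partial_th&=\mathbb E\sum_iH_*(y_i),\\ -\nu(1-t)^2\,\partial_t^2h&=\mathbb E\sum_{i\ne k}I_*(y_i;y_k),\\ -\nu(1-t)(1-t')\,\partial_t\partial_{t'}h&=\mathbb E\sum_{i,j}I_*(y_i;y'_j).\end{aligned}\tag{13}$$
Every statement in this proof also holds with primed and unprimed variables exchanged. In particular,
$$g(t,t')=h(t,t')-(t+t'-\kappa tt')$$
is concave in each variable.

Independent flips cannot decrease entropy, so $g(1,0),g(0,1)\ge-\delta$. Also,
$$H(\xi'|y,U)\ge H(\xi'|U)-\nu(1-h_2(1/4))\ge\nu(h_2(1/4)-\delta).$$
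Mrs. Gerber's lemma [17] states that conditional entropy at least $h_2(p)$ per bit, with $p\le1/2$, becomes at least $h_2(1/4+p/2)$ after these flips. Hence $H(y'|y,U)\ge\nu(h_2(3/8)-O(\delta))$, and $g(1,1)\ge-O(\delta)$.

Since $g(0,0)=0$, concavity gives $g\ge-O(\delta)$ on $[0,1]^2$. A nonnegative function on the square that is concave in each variable is at most four times its value at the center. As $g(\frac12,\frac12)\le\delta$, we conclude that $|g|=O(\delta)$ everywhere.

*Step 2: averaging.* Put $\eta=\delta^{1/3}$. Draw $t$ and $t'$ independently, each as the sum of two independent uniform variables on $[0,\eta]$. Then
$$I(Q;\xi,\xi'|U)\le\mathbb E(|J|+|J'|)=2\eta\nu .$$
The means of the first and second derivatives of $g$ are averages of finite differences of $g$, divided by $\eta$ or $\eta^2$. They are therefore $O(\eta)$. From (13),
$$\mathbb E\sum_i(1-H_*(y_i))+\mathbb E\sum_{i\ne k}I_*(y_i;y_k)=O(\eta\nu),\tag{14}$$
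$$\mathbb E\sum_{i,j}I_*(y_i;y'_j)\ge(\kappa-O(\eta))\nu .\tag{15}$$

*Step 3: covariances.* Let $x_i=(-1)^{\xi_i}$ and $x'_j=(-1)^{\xi'_j}$. Given $(U,Q)$, denote their means by $m_i,m'_j$, their covariance matrices by $A,A'$, and their cross-covariances by $c_{ij}$.

Consider two signs with means $m,m'$ and covariance $c$. After the flips, their joint law is $p_0+\lambda$, where for $a,b=\pm1$,
$$p_0(a,b)=\tfrac14(1+am/2)(1+bm'/2),\qquad \lambda(a,b)=abc/16 .$$
Both $p_0$ and $p_0+\lambda$ are at least $1/16$. By Taylor's formula, the mutual information after the flips is
$$\frac1{\ln2}\sum_{a,b}\lambda^2\int_0^1\frac{1-u}{p_0+u\lambda}\,du .$$
This is at least a constant times $c^2$. With (14) and Pinsker's inequality, we get
$$\mathbb E\sum_im_i^2+\mathbb E\sum_{i\ne k}A_{ik}^2=O(\eta\nu).\tag{16}$$

Replacing $p_0$ by $1/4$ changes the integral expression by $O((|m|+|m'|)c^2)$. The result is $1-h_2(\frac12-\frac c8)=\sum_{l\ge1}\beta_lc^{2l}$, where all $\beta_l>0$ and $\sum_l\beta_l=\kappa$. Hence
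$$I_*(y_i;y'_j)\le\kappa c_{ij}^2-\beta_2c_{ij}^2(1-c_{ij}^2)+O\big((|m_i|+|m'_j|)c_{ij}^2\big).\tag{17}$$

*Step 4: a weighted bound.* Fix a value of $(U,Q)$ and weights $\theta_i\in[0,1]$, which may depend on that value. Let $(u,u')$ be the centered signs, and let $(\tilde u,\tilde u')$ be an independent copy. Apply the Cauchy–Schwarz inequality to $\sum_i\theta_iu_i\tilde u_i$ and $\sum_ju'_j\tilde u'_j$. This gives
$$\sum_{i,j}\theta_ic_{ij}^2\le\Big(\sum_{i,k}\theta_i\theta_kA_{ik}^2\Big)^{1/2}\|A'\|_F ,$$
where $\|\cdot\|_F$ is the Frobenius norm. Taking expectations and using (16),
$$\mathbb E\sum_{i,j}\theta_ic_{ij}^2\le\Big(\mathbb E\sum_i\theta_i^2+O(\eta\nu)\Big)^{1/2}\big(\nu+O(\eta\nu)\big)^{1/2}.\tag{18}$$
The choice $\theta_i=1$ gives $\mathbb E\sum c_{ij}^2\le(1+O(\eta))\nu$. The choice $\theta_i=|m_i|$ and its primed version show that the error terms in (17) have expected sum $O(\sqrt\eta\,\nu)$. So (15) implies
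$$\mathbb E\sum_{i,j}c_{ij}^2\ge(1-O(\sqrt\eta))\nu,\qquad \mathbb E\sum_{i,j}c_{ij}^2(1-c_{ij}^2)=O(\sqrt\eta\,\nu).\tag{19}$$

*Step 5: the matching.* Call $i$ *bad* if $|A_{ik}|\ge0.8$ for some $k\ne i$, and define bad $j$ in the same way using $A'$. By (16), the expected number of bad indices is $O(\eta\nu)$. Let $\mathcal M$ consist of the pairs $(i,j)$ with $c_{ij}^2\ge0.9$ and neither index bad. By (18), applied to the indicators of bad indices, and by (19),
$$\mathbb E\sum_{(i,j)\in\mathcal M}c_{ij}^2\ge(1-O(\sqrt\eta))\nu .\tag{20}$$

The set $\mathcal M$ is a matching. Indeed, suppose that it contains $(i,j)$ and $(i,l)$ with $j\ne l$. Then some signed sum $\pm x'_j\pm x'_l$ has covariance at least $2\sqrt{0.9}$ with $x_i$, and so has variance at least $3.6$. This forces $|A'_{jl}|\ge0.8$, although $j$ is not bad. The other side is symmetric.

Finally,
$$|c_{ij}|\le\sqrt{(1-m_i^2)(1-m_j'^2)}\le1-|m_im'_j| .$$
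Hence $\operatorname{sgn}(c_{ij})\,x_ix'_j$ has conditional mean at least $2|c_{ij}|-1$. So $x'_j=\operatorname{sgn}(c_{ij})\,x_i$ with conditional probability at least $|c_{ij}|\ge c_{ij}^2$.

Extend $\mathcal M$ to a permutation $\sigma$ of $[\nu]$, and let $z$ record the signs. By (20), $\xi'$ and $\sigma\xi+z$ differ in $O(\sqrt\eta\,\nu)=O(\delta^{1/6}\nu)$ positions in expectation. ∎

## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography II: CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[2] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Common randomness generation from finite compound sources," arXiv:2401.14323.

[3] J. Liu, P. Cuff and S. Verdú, "Secret key generation with one communicator and a one-shot converse via hypercontractivity," arXiv:1504.05526.

[4] C. Ye and A. Reznik, "Group secret key generation algorithms," arXiv:cs/0701124.

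[5] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[6] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[7] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[8] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918, Appendix A.

[9] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[10] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[11] "The uncomputability of quantum capacity," arXiv:2612.19998.

[12] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

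[13] M. Effros, S. El Rouayheb and M. Langberg, "An equivalence between network coding and index coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[15] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[17] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
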